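# A short convergence proof for the regularized construction of fuzzy controllers

Claude

*Autonomous unpublished manuscript*

**Abstract** — Burger, Haslinger, Bodenhofer, and Engl proved that Tikhonov regularization for fitting a Sugeno controller to noisy inputs and outputs converges along subsequences. They assume that a least squares solution exists, that the membership functions are uniformly Lipschitz in the input, and that the regularization parameters are suitably coupled to the noise level. We give a short, self-contained proof under the same assumptions. Both data errors are treated as one perturbation of a quadratic form, which the penalty absorbs. A single chain of inequalities then gives boundedness of the minimizers and optimality of their limits. The same chain proves the companion theorem on $H^1$-smoothing with trapezoidal membership functions and separated knots, without finite element estimates.

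## 1. INTRODUCTION

### 1.1. Fuzzy control

A Sugeno controller with constant consequents $\alpha_j$, whose membership functions $b_j$ form a partition of unity, has the input-output function

$$f_p(x)=\sum_{j=1}^n\alpha_j\,b_j(x;t),\qquad p=(\alpha,t). \tag{1.1}$$

The knot vector $t$ fixes the shapes of the fuzzy sets. Fitting $p$ to samples $(x_i,y_i)$ is a nonlinear least squares problem. Its solutions can react unstably to data errors, since the coefficients need not stay bounded.

Burger, Haslinger, Bodenhofer, and Engl [4] study two remedies. Their main result, [4, Theorem 4.1], is the convergence of Tikhonov regularization as the errors in the $x_i$ and $y_i$ vanish. Its proof refers back to that of [4, Theorem 3.1], the corresponding statement for a smoothing penalty and separated knots. We reprove both theorems and keep their numbers. The separate assertion on convergence rates, [4, Theorem 4.2], is not reproved. Section 5 shows that it needs an additional hypothesis for general smooth membership functions.

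### 1.2. Ill-posedness and regularization

The convergence theory of nonlinear Tikhonov regularization was developed in [6, 10]. Data that cannot be fitted exactly are treated by Binder, Engl, Groetsch, Neubauer, and Scherzer [1]; see also [9, Remark 7]. In [4] the residual may likewise be nonzero, and the errors in the $x_i$ also perturb the operator.

The proof in [4] bounds the noisy residual from above at an exact solution and from below at the regularized one. The lower bound has an error term linear in the $\ell^1$-norm of the unknown coefficients. This leads to a quadratic inequality, which is solved to obtain boundedness. A further limit in the noisy residuals identifies the accumulation points. For smoothing, the argument is preceded by the construction of an auxiliary grid, a comparison with mass and stiffness matrices, and an eigenvalue bound from finite element theory. We know of no later simplification.

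Here the noise is estimated once, for all parameters, by a multiple of $1+\|\alpha\|^2$. This bound has the same form as the penalty and can be subtracted from it. There is no quadratic inequality to solve, and the noisy data have disappeared before any limit is taken. The finite element argument is replaced by the observation that each $\alpha_j$ is a value of $f_p$.

The ingredients are classical. Measuring the error of an objective functional against the stabilizer is the principle of Tikhonov's method for unstable minimization problems [11], as developed by Vasil'ev [12]; a related condition on gradients is used in [8]. Joining the matrix and the right-hand side in one perturbed matrix is customary in robust and total least squares [5, 7]. Our contribution is to combine these ideas for the problem of [4]. The proof of the main theorem consists of Lemma 2.1, Proposition 2.1, and a one-line check in Section 4, and it uses none of the cited results.

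## 2. OPTIMIZATION OF SUGENO CONTROLLERS

### 2.1. Basic definitions

Let $I$ be a compact interval, let $T\subset I^\ell$ be a nonempty compact set of admissible knot vectors, and put $D=\mathbb R^n\times T$. The choice $T=I^\ell$ is allowed. As in [4], the membership functions $b_j:I\times T\to[0,1]$ are continuous and satisfy

$$|b_j(x;t)-b_j(\tilde x;t)|\le L|x-\tilde x|\qquad(x,\tilde x\in I,\ t\in T). \tag{2.1}$$

**Remark 2.1.** Condition (2.1) is the standing assumption of [4, Section 2.2]. For trapezoids it bounds the widths of the ramps from below. Continuity in $t$ enters [4] as continuity of the objective functional. For trapezoids and B-splines it follows from (2.1): if $t^k\to t$, then $b_j(x;t^k)\to b_j(x;t)$ away from the knots of $t$, and (2.1) extends this to every $x$.

Vectors carry the Euclidean norm and matrices the Frobenius norm. For exact data $x\in I^m$, $y\in\mathbb R^m$, let $B(x,t)=(b_j(x_i;t))_{i,j}$. The design problem is

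$$\Phi(p):=\sum_{i=1}^m\big(y_i-f_p(x_i)\big)^2=\|y-B(x,t)\alpha\|^2\ \to\ \min_{p\in D}. \tag{2.2}$$

The minimal value may be positive. We consider noisy data $x^k\in I^m$, $y^k\in\mathbb R^m$ with

$$\|x^k-x\|\le\gamma_k,\qquad\|y^k-y\|\le\delta_k,\qquad\eta_k:=\max\{\gamma_k,\delta_k\}\to0, \tag{2.3}$$

and write $\Phi_k$ for the functional (2.2) with data $(x^k,y^k)$.

### 2.2. The perturbed least squares problem

**Lemma 2.1.** *There is a constant $C$ such that, for all $k$ and all $p=(\alpha,t)\in D$,*

$$|\Phi_k(p)-\Phi(p)|\le C\eta_k\,(1+\|\alpha\|^2).$$

*Proof.* Put $M=[\,y\mid B(x,t)\,]$, $M_k=[\,y^k\mid B(x^k,t)\,]$, and $z=(1,-\alpha)\in\mathbb R^{n+1}$. Then

$$\Phi_k(p)-\Phi(p)=\|M_kz\|^2-\|Mz\|^2=\big\langle (M_k-M)z,\,(M_k+M)z\big\rangle .$$

By (2.1), $\|M_k-M\|^2\le\delta_k^2+nL^2\gamma_k^2$. The entries of $M_k+M$ are bounded independently of $k$ and $t$, and $\|z\|^2=1+\|\alpha\|^2$. The Cauchy–Schwarz inequality gives the claim. ∎

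**Proposition 2.1 [Comparison].** *Let $\hat p$ solve (2.2), and let $\beta_k>0$ satisfy $\beta_k\to0$ and $\eta_k/\beta_k\to0$. Let $P_k:D\to\mathbb R$ be penalties with*

$$P_k(p)\ge\beta_k\|\alpha\|^2\quad(p\in D),\qquad P_k(\hat p)=O(\beta_k). \tag{2.4}$$

*If $p^k=(\alpha^k,t^k)$ minimizes $J_k:=\Phi_k+P_k$ on $D$, then $(p^k)$ has a convergent subsequence, and each of its accumulation points solves (2.2). Moreover, $\Phi(p^k)-\Phi(\hat p)=O(\beta_k)$.*

*Proof.* For large $k$ we have $C\eta_k\le\beta_k/2$. Lemma 2.1 and (2.4) then give the outer inequalities in

$$\Phi(p^k)+\frac{\beta_k}{2}\big(\|\alpha^k\|^2-1\big)\ \le\ J_k(p^k)\ \le\ J_k(\hat p)\ \le\ \Phi(\hat p)+K\beta_k, \tag{2.5}$$

with $K$ independent of $k$. Since $\Phi(p^k)\ge\Phi(\hat p)$, we read off

$$\|\alpha^k\|^2\le2K+1,\qquad 0\le\Phi(p^k)-\Phi(\hat p)\le\big(K+\tfrac12\big)\beta_k .$$

By the first bound, $(p^k)$ lies in a compact subset of $D$. By the second bound and the continuity of $\Phi$, its accumulation points minimize $\Phi$. ∎

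If $P_k$ is continuous, the minimizers $p^k$ exist, because $J_k$ is then continuous, $J_k(p)\ge\beta_k\|\alpha\|^2$, and $T$ is compact. This applies to the penalties of Sections 3 and 4.

## 3. SMOOTHING

This section is not needed for Theorem 4.1. Its setting is that of [4, Section 3]: $I=[0,1]$, $\ell=2n-2$, and the membership functions are trapezoidal. With $t_0=0$ and $t_{2n-1}=1$, the function $f_p$ equals $\alpha_j$ on $[t_{2j-2},t_{2j-1}]$ for $j=1,\dots,n$, and interpolates linearly between these intervals. For fixed $\varepsilon>0$, the knots range over

$$T_\varepsilon=\{t\in[0,1]^\ell:\ t_{j+1}-t_j\ge\varepsilon,\ j=1,\dots,\ell-1\},$$

which we assume nonempty. The assumptions of Section 2.1 hold with $L=1/\varepsilon$. With $\|f\|_{H^1}^2=\int_0^1(f^2+f'^2)\,dx$, the smoothing problem is

$$\Phi_k(p)+\beta_k\|f_p\|_{H^1}^2\ \to\ \min . \tag{3.1}$$

**Lemma 3.1.** *For trapezoidal membership functions,*

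$$\|\alpha\|^2\le n\|f_p\|_\infty^2\le2n\|f_p\|_{H^1}^2 .$$

*Proof.* The first inequality holds because $\alpha_j=f_p(t_{2j-1})$. Integrating $|f_p(x)|\le|f_p(\xi)|+\int_0^1|f_p'|$ over $\xi$ gives $\|f_p\|_\infty\le\int_0^1(|f_p|+|f_p'|)\le\sqrt2\,\|f_p\|_{H^1}$. ∎

**Theorem 3.1 [Convergence under constraints].** *In this setting, suppose that (2.2) with $T=T_\varepsilon$ has a solution and that the data satisfy (2.3). Let $\beta_k>0$, $\beta_k\to0$, and $\eta_k/\beta_k\to0$. Then every sequence of minimizers of (3.1) on $\mathbb R^n\times T_\varepsilon$ has a convergent subsequence, and all its accumulation points solve (2.2) with $T=T_\varepsilon$.*

*Proof.* By Lemma 3.1, Proposition 2.1 applies to $P_k(p)=\beta_k\|f_p\|_{H^1}^2$, with $\beta_k/(2n)$ in place of $\beta_k$. ∎

**Remark 3.1.** The B-spline case, omitted in [4] as technical, follows in the same way. Take B-splines of order $q\ge2$ with $q$-fold end knots, and keep the interior knots at distance at least $\varepsilon$ from each other and from the endpoints. These B-splines are continuous in $(x,t)$, have derivatives bounded by $(q-1)/\varepsilon$, and are linearly independent [3]. Thus $\|f_p\|_{L^2}^2$ has a positive minimum $c$ on the compact set $\{p\in D:\|\alpha\|=1\}$. The resulting inequality $c\|\alpha\|^2\le\|f_p\|_{L^2}^2$ replaces Lemma 3.1, for any of the norms $H^s$ with $s=0,\dots,q-1$.

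## 4. TIKHONOV REGULARIZATION

We return to the general membership functions of Section 2.1. For a prior $t^*\in\mathbb R^\ell$ and parameters $\beta_1^k>0$, $\beta_2^k\ge0$, consider

$$\Phi_k(p)+\beta_1^k\|\alpha\|^2+\beta_2^k\|t-t^*\|^2\ \to\ \min_{p\in D}. \tag{4.1}$$

**Theorem 4.1 [Convergence].** *Let the membership functions be as in Section 2.1. Suppose that (2.2) has a solution, that the data satisfy (2.3), and that, for some $c>0$,*

$$\beta_1^k\to0,\qquad\frac{\max\{\gamma_k,\delta_k\}}{\beta_1^k}\to0,\qquad\beta_1^k\ge c\,\beta_2^k. \tag{4.2}$$

*Then every sequence $(p^k)$ of minimizers of (4.1) has a convergent subsequence, and all its accumulation points solve (2.2). Moreover, $\Phi(p^k)-\min_D\Phi=O(\beta_1^k)$.*

*Proof.* The penalty in (4.1) is at least $\beta_1^k\|\alpha\|^2$, and by (4.2) it is $O(\beta_1^k)$ at each fixed point. Apply Proposition 2.1 with $\beta_k=\beta_1^k$. ∎

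**Remark 4.1.** Condition (4.2) is the parameter choice of [4, Theorem 4.1]. It implies $\beta_2^k\to0$ and permits $\beta_2^k=0$. The printed statement in [4] refers to the limit problem by the equation number of the regularized one. The sentence before that statement and its proof show that the unregularized problem, our (2.2), is meant. The estimate for $\Phi(p^k)$ is not part of the statement in [4].

## 5. EXTENSIONS AND OPEN PROBLEMS

The proofs of both convergence theorems are now complete. We add two observations on other points in [4].

### 5.1. Smoothing without knot separation

The limit $\varepsilon\to0$ is left open in [4] for lack of a uniform bound on the minimizers. Lemma 3.1 does not involve $\varepsilon$, and (2.5) gives such a bound under a stronger condition on $\gamma_k$.

In the trapezoidal setting of Section 3, let $D_0$ consist of all $(\alpha,t)$ such that $0\le t_1\le\dots\le t_\ell\le1$, and $\alpha_j=\alpha_{j+1}$ whenever $t_{2j-1}=t_{2j}$. For $p\in D_0$, the description in Section 3 still defines a continuous, piecewise linear function $f_p$. Hence $\Phi$ and $\Phi_k$ are defined on $D_0$, and Lemma 3.1 holds there. For $\varepsilon>0$ put $D_\varepsilon=\mathbb R^n\times T_\varepsilon\subset D_0$.

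**Theorem 5.1 [Convergence without a fixed separation].** *Let $\varepsilon_k\ge0$, and suppose that $\Phi$ has a minimizer $\hat p$ on $D_0$ which lies in $D_{\varepsilon_k}$ for large $k$. Assume (2.3), $\beta_k>0$, $\beta_k\to0$, and $\zeta_k/\beta_k\to0$, where $\zeta_k=\max\{\sqrt{\gamma_k},\delta_k\}$. Then every sequence of minimizers $p^k$ of (3.1) on $D_{\varepsilon_k}$ is bounded, and its accumulation points minimize $\Phi$ on $D_0$.*

The requirement $\hat p\in D_{\varepsilon_k}$ holds if $\varepsilon_k=0$, or if $\varepsilon_k\to0$ and the knots of $\hat p$ are distinct.

*Proof.* Write $N(p)=\|f_p\|_{H^1}$. By the Cauchy–Schwarz inequality,

$$|f_p(\xi)-f_p(\tilde\xi)|\le N(p)\,|\xi-\tilde\xi|^{1/2}. \tag{5.1}$$

The residuals $y_i^k-f_p(x_i^k)$ and $y_i-f_p(x_i)$ therefore differ by at most $\zeta_k(1+N(p))$. By Lemma 3.1, both are bounded by a constant times $1+N(p)$. Consequently,

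$$|\Phi_k(p)-\Phi(p)|\le C'\zeta_k\big(1+N(p)^2\big)\qquad(p\in D_0),$$

and (2.5) holds with $N(p^k)$ in place of $\|\alpha^k\|$. Thus $N(p^k)$ is bounded and $\Phi(p^k)\to\Phi(\hat p)$. By Lemma 3.1, $(p^k)$ is bounded.

Let $p^k\to p$ along a subsequence. Applying (5.1) to $f_{p^k}$ at $t^k_{2j-1}$ and $t^k_{2j}$ shows that $p\in D_0$. We have $f_{p^k}\to f_p$ pointwise away from the knots of $p$, and hence everywhere by (5.1). Therefore $\Phi(p)=\lim\Phi(p^k)=\Phi(\hat p)$. ∎

### 5.2. Convergence rates

Let $F(p)=B(x,t)\alpha$, let the $x_i$ be exact, and let $p^0$ be a solution of (2.2) nearest to $(0,t^*)$. In [4, Theorem 4.2], a parameter error of order $\sqrt\delta$ is asserted for $\beta_1=\beta_2\sim\sqrt\delta$. The hypotheses are as follows.

- The metric projection of $y$ onto the range of $F$ is unique, and it agrees with the projection onto the part of the range near $F(p^0)$.
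- The $b_j$ are of class $C^{1,1}$, so that $F'$ has a Lipschitz constant $L_F$ on a ball around $p^0$.
- There is $w$ with $p^0-(0,t^*)=F'(p^0)^*w$ and $L_F\|w\|<1$.

For general smooth membership functions these hypotheses do not suffice.

**Example 5.1.** Let $I=T=[0,1]$, $n=2$, $s=t-\frac12$, and

$$b_{1,2}=\frac{1\pm g}{2},\qquad g(x;t)=\tfrac14\Big(\cos4\pi x+s\sin2\pi x+\big(1-\tfrac{s^2}{2}\big)\cos2\pi x\Big).$$

The vectors $e_0=(1,1,1,1)$, $e_1=(1,-1,1,-1)$, $e_2=(0,1,0,-1)$, $e_3=(1,0,-1,0)$ are orthogonal. Take the sampling points $0,\frac14,\frac12,\frac34$, the data $y=\lambda e_1$, and the prior $t^*=\frac12+\lambda^2$, with $\lambda>0$ small. Writing $\alpha=(u+d,u-d)$, we obtain

$$F(p)=ue_0+\frac d4\Big(e_1+se_2+\big(1-\tfrac{s^2}2\big)e_3\Big),\qquad
\Phi(p)=4\lambda^2+4u^2-2\lambda d+\frac{12+s^4}{32}\,d^2 .$$

The unique minimizer $p^0$ has $u=s=0$ and $d=8\lambda/3$, so the first hypothesis holds. The second is clear. The columns of $F'(p^0)$ are $\frac12e_0\pm\frac18(e_1+e_3)$ and $\frac{2\lambda}{3}e_2$. Hence $w=\frac{16\lambda}{3}e_1-\frac{3\lambda}{4}e_2$ satisfies

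$$F'(p^0)^*w=\big(\tfrac{8\lambda}3,-\tfrac{8\lambda}3,-\lambda^2\big)=p^0-(0,t^*).$$

On a ball of fixed radius, $L_F$ stays bounded as $\lambda\to0$. We fix $\lambda$ so small that $L_F\|w\|<1$.

Now take $y^\delta=y$, which is admissible at every noise level, and $\beta_1=\beta_2=\sqrt\delta$. By Theorem 4.1, the regularized solutions tend to $p^0$ as $\delta\to0$. For small $\delta$ their knot is interior, and stationarity in $s$ gives

$$d^2s^3=16\sqrt\delta\,(\lambda^2-s).$$

Thus $s^3/\sqrt\delta\to9/4$, and the knot error is of exact order $\delta^{1/6}$.

The obstruction is that $\Phi$ is flat to fourth order in $s$. The rate $\sqrt\delta$ does hold if $p^0$ is the only solution of (2.2), $F$ is Lipschitz near $p^0$, and $\Phi(p)-\Phi(p^0)\ge\kappa\|p-p^0\|^2$ near $p^0$ for some $\kappa>0$. This follows from a standard perturbation argument (cf. [2]). Let $J$ be the regularized functional with $\beta_1=\beta_2\sim\sqrt\delta$, and let $p^\delta$ minimize it. Then $p^\delta\to p^0$ by Theorem 4.1. Up to a constant, $G=J-\Phi$ is the penalty minus $2\langle y^\delta-y,F(p)\rangle$, so it has Lipschitz constant $O(\sqrt\delta)$ near $p^0$. Hence

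$$\kappa\|p^\delta-p^0\|^2\le\Phi(p^\delta)-\Phi(p^0)\le G(p^0)-G(p^\delta)\le O(\sqrt\delta)\,\|p^\delta-p^0\|.$$

The functions in Example 5.1 form a smooth partition of unity but are not B-splines. We leave open whether the same loss of rate occurs within that class.

## REFERENCES

1. A. Binder, H. W. Engl, C. W. Groetsch, A. Neubauer, and O. Scherzer, Weakly closed nonlinear operators and parameter identification in parabolic equations by Tikhonov regularization. *Appl. Anal.* (1994) **55**, 215–234.
2. J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*. Springer, New York, 2000.
3. C. de Boor, *A Practical Guide to Splines*. Springer, New York, 1978.
4. M. Burger, J. Haslinger, U. Bodenhofer, and H. W. Engl, Regularized data-driven construction of fuzzy controllers. *J. Inverse Ill-Posed Probl.* (2002) **10**, 319–344.
5. L. El Ghaoui and H. Lebret, Robust solutions to least-squares problems with uncertain data. *SIAM J. Matrix Anal. Appl.* (1997) **18**, 1035–1064.
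6. H. W. Engl, K. Kunisch, and A. Neubauer, Convergence rates for Tikhonov regularisation of non-linear ill-posed problems. *Inverse Problems* (1989) **5**, 523–540.
7. G. H. Golub, P. C. Hansen, and D. P. O'Leary, Tikhonov regularization and total least squares. *SIAM J. Matrix Anal. Appl.* (1999) **21**, 185–194.
8. M. M. Kokurin, Error estimates for the iteratively regularized gradient method for ill-posed optimization problems in a Hilbert space. arXiv:2608.03603 (2026).
9. P. Mathé and B. Hofmann, Regularization of the metric generalized inverse in Banach spaces and the dichotomy phenomenon. arXiv:2606.26730 (2026).
10. T. I. Seidman and C. R. Vogel, Well posedness and convergence of some regularisation methods for non-linear ill posed problems. *Inverse Problems* (1989) **5**, 227–238.
11. A. N. Tikhonov, On the stability of the functional optimization problem. *USSR Comput. Math. Math. Phys.* (1966) **6**, No. 4, 28–33.
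12. F. P. Vasil'ev, *Methods for Solving Extremal Problems*. Nauka, Moscow, 1981 (in Russian).
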